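# Stochastic mean-shift separates its clusters exactly in finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapidot, Sepulcre and Trigano proved that stochastic mean-shift with bandwidth $h$ eventually forms shrinking clusters more than $h-\tau$ apart, for every $\tau>0$. We remove the slack $\tau$. For weight profiles that are Lipschitz on their support, which include the Epanechnikov, biweight, triweight and quadweight cases, the convex hulls of the clusters are at least $h$ apart after an almost surely finite time $T$. This holds for every data set, and $T$ can be recognized from the current state. Without the Lipschitz condition, we show that the state converges at rate $O(e^{-t/(2n)})$, where $n$ is the sample size. When the weight jumps at the edge of its support, we prove $\mathbb E T=O(n^{9/2})$ in every dimension. When it does not, no bound uniform in the data exists.

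## 1. Introduction

Mean-shift [1] and its blurring variant [2] cluster a sample by moving points to local weighted averages. Stochastic mean-shift (SMS), introduced in [3], is the blurring procedure in which one randomly drawn point moves at each step. The main theorem of [3] gives a stable partition whose clusters shrink and are eventually more than $h-\tau$ apart. It allows different clusters to interact forever, and it provides neither a rate nor a way to recognize the final partition. The extension to random bandwidths in [4] has the same form.

Related results are known for other averaging processes. Yamasaki and Tanaka [5] obtain convergence rates for blurring mean-shift, and Jabin and Motsch [6] prove convergence to clusters in deterministic opinion models. The theorem of Touri and Langbort on balanced random averaging [7, Theorem 1] applies to SMS. It already yields the almost sure convergence left open in [3], but without a rate or a finite separation time.

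With flat weights, SMS is the asynchronous Hegselmann–Krause model, up to the convention at distance exactly $h$. For this model, Etesami and Başar [8] bound by $O(n^9(h/\varepsilon)^2)$ the expected first time at which all neighbors are within $\varepsilon$ of each other. Berenbrink et al. [9] improve this to $O(n^5+n^3(h/\varepsilon)^2)$, the best bound known to us. Clusters can still merge after that first time.

Our main result, Theorem 2, is that the clusters of SMS stop interacting altogether after finitely many steps. Theorem 1 gives an explicit exponential rate for every kernel of [3]. Theorem 3 improves the bound of [9] to $O(n^{9/2}+n\log(h/\varepsilon))$, for a time after which the clustering is permanent.

Section 2 describes the algorithm, and Section 3 states the results and a stopping rule. All proofs are in the supplementary material.

## 2. Description of the algorithm

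We rescale the data so that $h=1$.

**Definition 1.** A *weight profile* is a non-increasing function $g:[0,\infty)\to[0,1]$ that is positive on $[0,1)$, zero on $[1,\infty)$, and continuous at $0$ with $g(0)=1$. It is *regular* if it is Lipschitz on $[0,1)$. We put
$$k(s)=\int_s^\infty g,\qquad \kappa=k(0),\qquad g_*=\lim_{s\uparrow1}g(s).$$

Every kernel profile of [3] gives a weight profile by differentiation and normalization. The kernel profiles $(1-s)_+^\alpha$ give regular ones for $\alpha=1$ and for $\alpha\ge2$.

A state is a collection $\mathcal X=[x_i]_{i\in[n]}$ of $n\ge2$ points of $\mathbb R^d$. Table 1 lists the associated quantities.

| Notation | Meaning |
|---|---|
| $r_{ij}=\lVert x_i-x_j\rVert$, $\ w_{ij}=g(r_{ij}^2)$ | distance and weight |
| $q_i=\sum_jw_{ij}\in[1,n]$ | total weight at $i$ |
| $F_i=\sum_jw_{ij}(x_j-x_i)$, $\ v_i=F_i/q_i$ | force and shift vector |
| $L=\sum_{i<j}k(r_{ij}^2)\in[0,\kappa n^2/2]$ | objective function |
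| $M=\max_{i,j}w_{ij}r_{ij}$ | largest pairwise force |
| $\Delta_i$ | change caused by updating $i$ |

*Table 1: Main notations.*

At each step, SMS draws $i$ uniformly from $[n]$, independently of the past, and replaces $x_i$ by $x_i+v_i$. The state at time $t$ is $\mathcal X^{(t)}$, and $\mathcal X^{(0)}$ is arbitrary. The points never leave their initial convex hull, whose diameter we call $D$.

### 2.1. Reminder on the known clustering theorem

For its class of kernels, [3, Theorem 2] states the following. Given $\tau\in(0,1/2)$, there is almost surely (a.s.) a partition of $[n]$ such that, for all large $t$, distances are below $\tau$ inside each block and above $1-\tau$ between blocks.

### 2.2. Settled states

**Definition 2.** A state is *settled* if $[n]$ has a partition into blocks of diameter less than $1/2$ whose convex hulls are pairwise at distance at least $1$. Let $T$ be the first settled time. Let $T_\varepsilon$ be the first settled time at which all blocks have diameter at most $\varepsilon$.

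In a settled state, each update stays in the convex hull of its own block. All later states are therefore settled, with the same partition and with no interaction between blocks.

## 3. Theoretical results

In Sections 3.1 and 3.2 and their proofs, $c$ and $C$ are positive constants that may change from line to line and depend only on $n$, $g$ and $D$.

### 3.1. Ascending property and local estimates

The first inequality below is the ascent property of [3]. The second is the cut argument of [9], with weights.

**Proposition 1.** *Every state satisfies $\Delta_iL\ge q_i\|v_i\|^2$ and $\sum_i\|F_i\|\ge2M$. Hence one step raises $L$ by at least $4M^2/n^3$ in expectation, and $\mathbb E\sum_tM_t^2\le n^5/8$.*

A *frame* consists of a nonempty set $S\subseteq[n]$, a partition of $S$ into blocks, and a graph $\Gamma$ on the blocks. Two indices of $S$ form a *cross* pair if their blocks differ, and an *adjacent* pair if their blocks are joined in $\Gamma$.

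Let $\rho$ be the largest block diameter and $W$ the total weight of the cross pairs. Let $L^*$ be $\kappa$ times the number of pairs inside blocks, and put
$$V=L^*-\sum_{l,m\in S,\ l<m}k(r_{lm}^2),\qquad F_l^\times=\sum_{m:\ \{l,m\}\text{ cross}}w_{lm}(x_m-x_l).$$

Fix $\delta\in(0,1/24]$ with $g(\delta^2)\ge1-\frac1{2n}$, and with $\delta<g_*$ if $g_*>0$. Let $U$ be the set of states of diameter at most $D$ such that:

- **(U1)** $\rho\le\delta$, $W\le\delta$, and cross pairs are at distance at least $3/4$;
- **(U2)** the weights vanish between $S$ and its complement, and on non-adjacent cross pairs;
- **(U3)** $V\ge0$ after each of the $n$ possible updates.

Let $\zeta$ be the first time the state is outside $U$.

**Lemma 1.**

*(a) There is a.s. a partition of $[n]$, called the limit partition, for which $\rho_t\to0$, $W_t\to0$, and every cross distance has lower limit at least $1$.*

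*(b) The following holds a.s. for every frame. If $\rho_t\to0$, $W_t\to0$, and (U1), (U2) hold eventually, then $\mathcal X^{(t)}\in U$ eventually.*

*(c) In $U$ we have $c\rho^2\le V\le n^2\rho^2$, $W\le C\rho$, and $\|v_l\|\le C\rho$ for $l\in S$. From a start in $U$,*
$$\rho_t\le C\rho_0\quad(t<\zeta),\qquad \mathbb E[\rho_t\mathbf 1_{t<\zeta}]\le C\rho_0e^{-ct}.\tag{1}$$

The next lemma provides a substantial move that does not weaken a chosen interaction.

**Lemma 2.** *Consider a state in $U$ and a cross pair $\{i,j\}$. Let $(H_l)_{l\in S}$ be vectors with $\sum_{l\in A}H_l=\sum_{l\in A}F_l^\times$ for each block $A$. Then one of the following holds.*

*(i) $\|H_l\|\ge cW$ for some $l\in S\setminus\{i,j\}$.*

*(ii) $\|H_i\|\ge cW$, and for every $\beta\in\mathbb R^d$, moving $x_i$ by $H_i/q_i+\beta$ changes $r_{ij}^2$ by at most*
$$-\frac W{6n}+2|\langle\beta,x_j-x_i\rangle|+2\|\beta\|^2.$$

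### 3.2. Convergence and clustering results

**Theorem 1.** *Let $g$ be any weight profile. Almost surely, the blocks $A$ of the limit partition have limit points $z_A$, pairwise at distance at least $1$, and*
$$\|x_i^{(t)}-z_A\|=O\big(e^{-t/(2n)}\big)\qquad(i\in A),$$
*with a random implied constant.*

The exponent is optimal up to a factor $4\log2<3$. Indeed, an isolated pair is updated in a fraction $2/n$ of the steps, and each update multiplies its distance by at least $1/2$.

Theorem 1 does not imply $T<\infty$, because two limits could be at distance exactly $1$. We must show that a cluster which is still moving cannot end in such a tie. The difficulty is that a tangential spread $\rho$ changes cross distances only by about $\rho^2$. Interactions of that size might maintain the tie while being too weak to be detected by $L$.

Consider a frame in which $\Gamma$ has no isolated vertex, and put $f_{lm}=1-r_{lm}^2$. Let $\nu$ be the largest oscillation (maximum minus minimum) of an array $(f_{lm})_{l\in A,\,m\in B}$, over the edges $\{A,B\}$ of $\Gamma$. We compare $W$ with $\theta a$, where
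$$a=\nu+K\rho^2,\qquad\theta=K^{-2},$$
and the constant $K\ge1$ is fixed by the next lemma. Let $\xi$ be the first time the state is outside $U$ or satisfies $W>\theta a$.

**Lemma 3.** *There are $K\ge1$ and $p_1>0$ such that, from every state in $U$ with $\rho>0$,*
$$\mathbb P\big(\xi<\infty,\text{ or }f_{lm}^{(t)}\not\to0\text{ for some adjacent pair}\big)\ge p_1.$$

**Lemma 4.** *Let $g$ be regular. There are $p_2,\bar\rho>0$ such that $\mathbb P(\zeta<\infty)\ge p_2$ from every state in $U$ with $W>\theta a$ and $\rho\le\bar\rho$.*

These two lemmas give the main result.

**Theorem 2.** *Let $g$ be regular. For every dimension and every initial state, the following hold a.s.*

1. *$T<\infty$. For all $t\ge T$, the convex hulls of the blocks of the limit partition are pairwise at distance at least $1$.*
2. *If $\|z_A-z_B\|=1$, then from some time on all points of $A$ equal $z_A$ and all points of $B$ equal $z_B$.*

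### 3.3. Number of steps

Here $g$ is regular, and all constants depend only on $g$. Call $\{i,j\}$ an *edge* if $r_{ij}<1$, and a *long* edge if also $r_{ij}\ge1/2$. A state is *active* if it has a long edge, and *quiet* otherwise. In a quiet state the connected components are cliques, and we define $V$ using them as blocks.

**Proposition 2.** *If $g_*>0$, the expected number of active times is at most $Cn^{9/2}$.*

**Lemma 5.** *Let $g_*>0$. There are $C_0$ and $c_0\in(0,g_*^2)$ with the following property. From a quiet state with $V<c_0n^{-8}$, SMS reaches an active or settled state within $\lceil C_0n\log n\rceil$ steps with probability at least $1/2$.*

**Theorem 3.** *Let $g$ be regular.*

1. *Suppose $g_*>0$. For all dimensions, initial states, $\varepsilon\in(0,1)$ and $j\in\mathbb N$,*
$$\mathbb ET_\varepsilon\le B_\varepsilon:=C\big(n^{9/2}+n\log(1/\varepsilon)\big),\qquad\mathbb P\big(T_\varepsilon>j\lceil2B_\varepsilon\rceil\big)\le2^{-j}.$$
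2. *Suppose $g_*=0$. For every $n\ge2$ and every $t$, some initial state has $T>t$ with probability one.*

The isolated pair shows that the term $n\log(1/\varepsilon)$ is necessary.

### 3.4. Practical convergence diagnosis

To test whether a state is settled, compute its connected components, their diameters, and the distances between their convex hulls. Each such distance is given by a convex quadratic program. When the test succeeds, the components are exactly the final clusters. By Theorem 2, for regular $g$, running the test periodically gives a stopping rule that terminates a.s.

## 4. Conclusion

For regular weights, SMS reaches its final partition exactly, at a finite and recognizable time. The expectation of this time is bounded uniformly in the data precisely when the weight jumps at the edge of its support. For non-regular weights, such as that of the profile $(1-s)_+^{3/2}$, we obtain exponential convergence but leave exact separation open. We do not know whether the exponent $9/2$ is optimal.

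## References

[1] K. Fukunaga, L. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, *IEEE Trans. Inform. Theory* 21 (1975).

[2] Y. Cheng, Mean shift, mode seeking, and clustering, *IEEE Trans. Pattern Anal. Mach. Intell.* 17 (1995).

[3] I. Lapidot, Y. Sepulcre, T. Trigano, Stochastic mean-shift clustering, arXiv:2511.09202.

[4] T. Trigano, Y. Sepulcre, I. Lapidot, Doubly stochastic mean-shift clustering, arXiv:2602.15393.

[5] R. Yamasaki, T. Tanaka, Convergence analysis of blurring mean shift, arXiv:2402.15146.

[6] P.-E. Jabin, S. Motsch, Clustering and asymptotic behavior in opinion formation, *J. Differential Equations* 257 (2014).

[7] B. Touri, C. Langbort, On endogenous random consensus and averaging dynamics, arXiv:1401.3217.

[8] S. R. Etesami, T. Başar, Game-theoretic analysis of the Hegselmann–Krause model for opinion dynamics in finite dimensions, arXiv:1412.6546.

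[9] P. Berenbrink, M. Hoefer, D. Kaaser, P. Lenzner, M. Rau, D. Schmand, Asynchronous opinion dynamics in social networks, arXiv:2201.12923.

[10] Yu. Brudnyi, M. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.* 7 (1973).

---

# Supplementary material

## Proof of Proposition 1

Since $g$ is non-increasing, $k(s')-k(s)\ge g(s)(s-s')$. For $j\ne i$ this gives
$$\Delta_ik(r_{ij}^2)\ge w_{ij}\big(2\langle v_i,x_j-x_i\rangle-\|v_i\|^2\big).\tag{2}$$
Summing over $j\ne i$ gives $\Delta_iL\ge(q_i+1)\|v_i\|^2$.

Suppose $M=w_{lm}r_{lm}>0$. Put $u=(x_m-x_l)/r_{lm}$ and $I=\{i:\langle x_i-x_l,u\rangle\le0\}$. By symmetry of the weights,
$$\sum_{i\in I}\langle F_i,u\rangle=-\sum_{i\notin I}\langle F_i,u\rangle=\sum_{i\in I,\,j\notin I}w_{ij}\langle x_j-x_i,u\rangle\ge M.$$
Hence $\sum_i\|F_i\|\ge2M$. By Cauchy–Schwarz, $\frac1n\sum_i\|F_i\|^2/q_i\ge4M^2/n^3$. Finally, sum over time and use $L\le n^2/2$. ∎

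## Proof of Lemma 1

(a) Almost surely $M_t\to0$. So for each $\tau>0$, eventually no distance lies in $[\tau,1-\tau]$. The shifts are at most $nM_t$ and tend to zero. Each distance therefore either tends to $0$ or has lower limit at least $1$. The first alternative is an equivalence relation. For its classes, $W_t\le n^2M_t$ eventually.

(b) Under (U2), Proposition 1 applies to the subsample $S$, so $V_t$ is eventually non-increasing. It tends to $0$ because $\rho_t,W_t\to0$ and $k\le g$. Hence $V_t\ge0$ eventually.

Whenever (U3) fails, $V_{t+1}<0$ with conditional probability at least $1/n$. By the conditional Borel–Cantelli lemma, (U3) fails only finitely often. There are finitely many frames, so this holds for all of them at once.

(c) The bound $V\le n^2\rho^2$ follows from $\kappa-k(s)\le s$. By (U1), the largest pairwise force within $S$ is at least $c(\rho+W)$. By Proposition 1, some update lowers $V$ by at least $c(\rho+W)^2$, so (U3) gives $V\ge c(\rho+W)^2$. Thus $W\le C\rho$ and $\|v_l\|\le n\rho+W\le C\rho$.

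The next value $V'$ satisfies $0\le V'\le V$ and $\mathbb EV'\le(1-c)V$. This proves (1). ∎

## Proof of Lemma 2

Choose one point in each block, taking $x_i$ and $x_j$ in their blocks. Let $o_l$ be the point chosen in the block of $l$. Then
$$\sum_{l\in S}\langle H_l,x_j-o_l\rangle=\sum_{\{l,m\}\text{ cross}}w_{lm}\langle x_m-x_l,o_m-o_l\rangle\ge\tfrac34\big(\tfrac34-2\delta\big)W\ge\frac W2.$$

Suppose that $\|H_l\|\le W/(4n(D+1))$ for all $l\notin\{i,j\}$, since otherwise (i) holds. The term $l=j$ vanishes, so $\langle H_i,x_j-x_i\rangle\ge W/4$. In particular $\|H_i\|\ge cW$. Summing $H_l$ over the block of $i$ gives $\|H_i\|\le2W$.

The change in $r_{ij}^2$ is therefore at most
$$-\frac W{2q_i}+\frac{8W^2}{q_i}+2|\langle\beta,x_j-x_i\rangle|+2\|\beta\|^2.$$
Since $W\le1/24$ and $q_i\le n$, (ii) follows. ∎

## Proof of Theorem 1

We use the following consequence of Lévy's zero–one law. Fix a frame. Let $\mathcal E$ be the event $\{\zeta=\infty\}$, possibly intersected with a shift-invariant event, and let $\pi(\mathcal X)$ be its probability from $\mathcal X$. Then a.s.
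$$\text{if some time shift of the path lies in }\mathcal E,\text{ then }\pi(\mathcal X^{(t)})\to1.\tag{3}$$
Indeed, for $t\ge t_0$, the conditional probability at time $t$ that the path shifted by $t_0$ lies in $\mathcal E$ is at most $\pi(\mathcal X^{(t)})$.

Take a frame with $S=[n]$ and $\Gamma$ complete, and fix $\varepsilon>0$. Start from a state in $U$ with $W_0>\varepsilon\rho_0$. Then $\rho_0>0$, and some cross pair has $w_{ij}\ge\varepsilon\rho_0/n^2$.

While the state is in $U$, Lemma 2 with $H=F$ and $\beta=0$ provides an update that does not decrease $w_{ij}$ and lowers $V$ by at least $c\varepsilon^2\rho_0^2$. Since $V_0\le n^2\rho_0^2$, a prescribed string of at most $\lceil C\varepsilon^{-2}\rceil$ indices leads out of $U$. So $\mathbb P(\zeta=\infty)$ is bounded away from $1$ on such states. By Lemma 1 and (3), the limit partition a.s. satisfies $W_t\le\varepsilon\rho_t$ eventually.

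Let $\bar x_A$ be the mean of block $A$, and put $Z_A=\sum_{l\in A}\|x_l-\bar x_A\|^2$ and $Z=\sum_AZ_A$. Then $\rho^2/2\le Z\le n\rho^2$, and
$$\text{replacing }x_l\text{ by }\bar x_A\text{ lowers }Z\text{ by }(1+1/|A|)\|x_l-\bar x_A\|^2.\tag{4}$$

Let $U_\varepsilon$ be the part of $U$ where $W\le\varepsilon\rho$ and $1-g(\rho^2)\le\varepsilon$. There the true update of $l\in A$ lands within $C\varepsilon\rho$ of $\bar x_A$. For small fixed $\varepsilon$, the next value $Z'$ satisfies
$$\mathbb EZ'\le(1-n^{-1}-n^{-2}+C\varepsilon)Z\le e^{-1/n}Z.$$

Thus $e^{t/n}Z_t$, started at any time and stopped on leaving $U_\varepsilon$, is a nonnegative supermartingale, and is a.s. bounded. For the limit partition, the path eventually stays in $U_\varepsilon$. Hence $\rho_t=O(e^{-t/(2n)})$. The shifts are at most $C\rho_t$, and summing them gives convergence at this rate. The separation of the limits follows from Lemma 1(a). ∎

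## Proof of Lemma 3

**Sweeps.** A *sweep* is a string of at most $n$ steps that draws all but at most one index of each block. A random string of $n$ steps is a sweep with probability at least $n^{-n}$.

We use Doeblin's contraction argument. Suppose values attached to a block are updated by convex combinations whose coefficients are all at least $1/(2n)$. Their diameter never increases. After a sweep, every value gives weight at least $(2n)^{-n}$ to one common initial value: that of the omitted index, if there is one.

So a sweep contracts the diameter by the factor $\gamma=1-(2n)^{-2n}$ or better. The same holds for the oscillation of an array whose rows and columns are averaged in this way. Additive errors are not amplified by later averaging.

**Contraction before time $\xi$.** In this part the constants do not depend on $K$. Let $l\in A$ be drawn at a state in $U$. Put
$$p_j=\frac{w_{lj}}{\sum_{j'\in A}w_{lj'}}\ge\frac1{2n}\quad(j\in A),\qquad\tilde x=\sum_{j\in A}p_jx_j.$$
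The new position of $l$ is within $2W$ of $\tilde x$. For $m$ adjacent to $l$, the new value of $f_{lm}$ is therefore
$$f'_{lm}=\sum_{j\in A}p_jf_{jm}+\sum_{j\in A}p_j\|x_j-\tilde x\|^2+O(W).\tag{5}$$

Hence one step gives $\nu'\le\nu+C(\rho^2+W)$ and $\rho'^2\le\rho^2+CW$. If $W\le\theta a$, then $a'\le Ca$, and each adjacent $f_{lm}$ changes by at most $Ca$.

Now consider a string of at most $n$ steps, all starting before time $\xi$, with initial values $\rho,\nu,a$. Along it $W\le C\theta a$. Put $\omega=\gamma$ if it is a sweep and $\omega=1$ otherwise. At its end,
$$\rho'^2\le\omega\rho^2+C\theta a,\qquad\nu'\le\omega\nu+C(\rho^2+\theta a).$$
Since $\theta=K^{-2}$, this gives $a'\le(\omega+C/K)a$.

For large $K$, a sweep therefore contracts $a$ by a fixed factor less than $1$, and a random string of $n$ steps does so in expectation. From any state in $U$, we obtain
$$\mathbb E\sum_{t<\xi}a_t\le Ca_0.\tag{6}$$

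**Finding a pair away from a tie.** Assume $\rho_0>0$ and $\xi>0$. We find an adjacent pair with $|f_{ij}|\ge c_1a_0$ after at most one prescribed step, where $c_1>0$ may depend on $K$.

If $\max|f_{lm}|\ge\rho_0^2/(16n)$ over the adjacent pairs, no step is needed, because this maximum is also at least $\nu_0/2$.

Otherwise $a_0\le2K\rho_0^2$ and $W_0\le2\rho_0^2/K$. Draw an index $i$ from a block of diameter $\rho_0$, and let $j$ be adjacent to $i$. The second sum in (5) is at least $\rho_0^2/(4n)$. For large $K$, it follows that $f'_{ij}\ge\rho_0^2/(16n)$, as required. We now fix $K$.

**Keeping it away.** Next prescribe $N$ sweeps, each drawing every index of $S\setminus\{i,j\}$ once. Unless $\xi$ occurs meanwhile, they leave $f_{ij}$ unchanged and reduce $a$ to at most $Ce^{-cN}a_0$.

By (6), the remaining total variation of $f_{ij}$ before $\xi$ has expectation at most $Ce^{-cN}a_0$. For a large fixed $N$, it is at most $c_1a_0/2$ with probability at least $1/2$. In that case $\xi<\infty$ or $f_{ij}^{(t)}\not\to0$. Take $p_1=\frac12n^{-(nN+1)}$. ∎

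## Proof of Lemma 4

If $g_*>0$, then $W=0$ in $U$ and there is nothing to prove. So assume $g_*=0$, which makes $g$ Lipschitz on $[0,\infty)$. The hypothesis gives $W_0>0$, hence $\rho_0>0$. Put $\ell=\lceil\rho_0^{-1/3}\rceil$. The one-step estimates below concern times $t<\min(\zeta,\ell)$.

**Step 1: removing the free motion.** Write $x_l=b_l+y_l$ for $l\in S$, with $y^{(0)}=0$. For $l$ in block $A$, define
$$H_l=\sum_{m\in A}(y_m-y_l)+F_l^\times.$$
When $l$ is drawn at time $t$, add $\eta_t=H_l/q_l$ to $y_l$ and $\beta_t=v_l-\eta_t$ to $b_l$. For a draw outside $S$, put $\eta_t=\beta_t=0$.

Inside a block $1-w_{lm}\le C\rho_t^2$, so (1) gives
$$\beta_t=\frac1{q_l}\sum_{m\in A}(b_m-b_l)+O(\rho_0^3).$$
Let $W_l$ be the total weight of the cross pairs containing $l$. By the choice of $\delta$,
$$q_l\ge|A|-\tfrac12+W_l.\tag{7}$$
Hence, up to errors $O(\rho_0^3)$, the points $b_l$ undergo averaging with all coefficients at least $1/(2n)$.

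Let $\omega_t=\gamma^{N(t)}$, where $N(t)$ is the largest number of disjoint sweeps among the first $t$ steps. For $m$ adjacent to $l$, put $u=x_m^{(0)}-x_l^{(0)}$. At time $0$, every $l'\in A$ satisfies
$$2\langle x_{l'}-x_l,u\rangle=f_{l'm}-f_{lm}+r_{ll'}^2.$$
So the numbers $\langle b_{l'}^{(0)},u\rangle$, $l'\in A$, have diameter at most $\nu_0+\rho_0^2\le a_0$. The contraction by sweeps yields
$$\|\beta_t\|\le\omega_t\rho_0+C(1+t)\rho_0^3,\qquad|\langle\beta_t,u\rangle|\le\omega_ta_0+C(1+t)\rho_0^3.$$

The current vector $x_m-x_l$ is within $Ct\rho_0$ of $u$, and $t\rho_0\le1$. Therefore, whichever $l\in S$ is drawn, every $m$ adjacent to $l$ satisfies
$$\max\big(|\langle\beta_t,x_m-x_l\rangle|,\ \|\beta_t\|^2\big)\le e_t:=C(1+t)(\omega_ta_0+\rho_0^3).\tag{8}$$

**Step 2: an objective function that ignores the free motion.** Define
$$\Lambda=\sum_{\{l,m\}\text{ cross}}k(r_{lm}^2)-\sum_A\ \sum_{\{l,m\}\subseteq A}\|y_l-y_m\|^2.$$
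Then $\Lambda_0\ge0$, and always $\Lambda\le W$. By (2), (8) and the bound $\|v_l\|^2\le2\|\eta_t\|^2+2\|\beta_t\|^2$,
$$\Lambda_{t+1}-\Lambda_t\ge2\langle\eta_t,H_l\rangle-(|A|-1+2W_l)\|\eta_t\|^2-4W_le_t.$$
Using $H_l=q_l\eta_t$ and (7), we get
$$\Lambda_{t+1}-\Lambda_t\ge\|\eta_t\|^2-4W_te_t.\tag{9}$$

Put $G=\sum_{t<\ell}\|\eta_t\|^2$ and $R=\sum_{t<\ell}(1+t)e_t$, and suppose $\zeta>\ell$. By (8), each adjacent squared distance changes by at most $C(\|\eta_t\|+e_t)$ at step $t$. Since $g$ is Lipschitz,
$$W_t\le W_0+C\sqrt{tG}+CR.$$
Summing (9) gives
$$\Lambda_\ell\ge G-CR\big(W_0+\sqrt G+R\big)\qquad\text{on }\{\zeta>\ell\}.\tag{10}$$

**Step 3: a prescribed string that makes $G$ large.** Choose a cross pair with $w_{ij}\ge W_0/n^2$. It is adjacent by (U2). All sweeps in this step draw each index of $S\setminus\{i,j\}$ once.

Prescribe $N_1$ sweeps, followed by $N_2$ rounds. Each round consists of one *special* step and one sweep. The special step draws the index supplied by Lemma 2 for the current vectors $H_l$: the index $l$ in case (i), and $i$ in case (ii). If the string leaves $U$, the conclusion already holds with probability at least $n^{-(n+1)(N_1+N_2)}$. So assume that it does not.

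At a special step preceded by $s$ prescribed sweeps, we have $N_1\le s<N_1+N_2$ and $t\le(n+1)s$. Since $\rho_0^2\le a_0<W_0/\theta$,
$$e_t\le Cs(\gamma^s+\rho_0)W_0.$$
Fix $N_1$ large, independently of $N_2$. For $\bar\rho$ small in terms of $N_2$, the string is shorter than $\ell$, and $4e_t\le W_0/(6n^3)$ at every special step.

By Lemma 2, (8) and induction, $w_{ij}$ never decreases along the string. So $W_t\ge W_0/n^2$ throughout, and each special step has $\|\eta_t\|\ge cW_0$. Hence
$$G\ge cN_2W_0^2.\tag{11}$$

**Step 4: leaving $U$.** Condition on this string. During it, a sweep is completed at least every $n+1$ steps. After it, each string of $n$ steps is a sweep with probability at least $n^{-n}$. So the conditional mean of $\omega_t$ is at most $Ce^{-ct}$, with constants independent of $N_2$.

Also $\ell^3\rho_0^3\le8a_0$. The conditional mean of $R$ is therefore at most $Ca_0$. With conditional probability at least $1/2$, we have $R\le CW_0$, again with $C$ independent of $N_2$.

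Fix $N_2$ large. On this event, if $\zeta>\ell$, then (10) and (11) give $\Lambda_\ell\ge W_0^2\ge c\rho_0^4$. But $\Lambda_\ell\le W_\ell\le C\rho_\ell$, and by (1),
$$\mathbb P(\zeta>\ell,\ \rho_\ell\ge c\rho_0^4)\le C\rho_0^{-3}e^{-c\ell}.$$
Consequently,
$$\mathbb P(\zeta\le\ell)\ge\tfrac12n^{-(n+1)(N_1+N_2)}-C\rho_0^{-3}e^{-c\ell}.$$
The last term tends to $0$ with $\rho_0$. Decreasing $\bar\rho$ completes the proof. ∎

## Proof of Theorem 2

Fix a frame in which $\Gamma$ has no isolated vertex. Let $\mathcal E$ be the event that $\zeta=\infty$ and $f_{lm}^{(t)}\to0$ for all adjacent pairs, and let $\pi$ be its probability.

Start in $U$ with $\rho_0>0$ small. If $\xi<\zeta$, then $W_\xi>\theta a_\xi$, and $\rho_\xi\le C\rho_0\le\bar\rho$ by (1). Lemmas 3 and 4 and the strong Markov property give
$$\pi(\mathcal X)\le1-p_1p_2\qquad\text{for all }\mathcal X\in U\text{ with }0<\rho\le c.\tag{12}$$

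Now consider the limit given by Theorem 1. Join $A$ and $B$ when $\|z_A-z_B\|=1$, and let $S$ be the union of the blocks that have a neighbor. If $S$ is nonempty, this defines one of the finitely many frames just considered.

Blocks that are not joined have limits more than $1$ apart, so (U2) holds eventually. By Lemma 1(a) and (b), a time shift of the path lies in $\mathcal E$. Since $\rho_t\to0$, (3) and (12) force $\rho_t=0$ for all large $t$. By Lemma 1(c), the points of $S$ then stop moving. This proves assertion 2.

Joined blocks are thus eventually single points at distance $1$. For any other two blocks, the distance between their convex hulls tends to a number greater than $1$. All block diameters tend to $0$, so $T<\infty$. The partition at time $T$ persists forever, so it is the limit partition. ∎

## Proof of Proposition 2

**Reduction.** Starting from singletons, repeatedly merge two groups of data points whose convex hulls are less than $1$ apart. By induction, a group of $m$ points has diameter at most $m-1$. The final groups never interact.

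Each group performs its own SMS, with independent waiting times of mean $n/m$. Since $\sum(n/m)m^{9/2}\le n^{9/2}$, where the sum is over the groups, it suffices to treat the case $D\le n$.

**A second potential.** Put
$$\psi(u)=\sqrt{1+\|u\|^2}+\frac{\|u\|^2}n,\qquad\mu_i=\frac1\kappa\sum_jk(r_{ij}^2)\in[1,n],\qquad\mu=\sum_i\mu_i\le n^2,$$
$$\varphi(u)=\sum_j\mu_j\psi(u-x_j),\qquad\Psi=\sum_i\mu_i\varphi(x_i),\qquad\sigma_i=\sum_jw_{ij}r_{ij}^2\le q_i.$$
For $\|u\|\le n$ we have $0\le\psi\le3n$ and $\|\nabla\psi\|\le3$. The eigenvalues of the Hessian of $\psi$ lie between $(1+\|u\|^2)^{-3/2}+2/n$ and $3$. In particular $0\le\Psi\le3n^5$.

Regularity and $g_*>0$ give $|k(s)/\kappa-g(s)|\le Csg(s)$, so
$$|\mu_i-q_i|\le C\sigma_i.\tag{13}$$

**One update.** Update $i$, and write $v=v_i$ and $\delta_l=\Delta_i\mu_l$. Then $\sum_l|\delta_l|\le Cn\|v\|$ and $\delta_i=\sum_{l\ne i}\delta_l=\Delta_iL/\kappa$. For $l\ne i$, write
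$$\kappa\delta_l=2w_{il}\langle v,x_l-x_i\rangle+s_l.$$
By (2), the numbers $s_l+w_{il}\|v\|^2$ are nonnegative, and their sum is at most $\Delta_iL$. Hence $\sum_{l\ne i}|s_l|\le2\Delta_iL$. Also $s_l=0$ when $r_{il}\ge2$.

Change first the position $x_i$ and then the masses $\mu_l$ in $\Psi$. The bounds on $\psi$ and on $\sum_l|\delta_l|$ show that all second-order terms are at most $Cn^3\|v\|^2$. Thus
$$\Delta_i\Psi\le2\mu_i\langle\nabla\varphi(x_i),v\rangle+2\sum_l\delta_l\varphi(x_l)+Cn^3\|v\|^2.$$

On the convex hull of the data, $\varphi\le3n^3$ and $\|\nabla\varphi\|\le3\mu$. So
$$\sum_l\delta_l\varphi(x_l)=2\delta_i\varphi(x_i)+\sum_{l\ne i}\delta_l\big(\varphi(x_l)-\varphi(x_i)\big)\le Cn^3\Delta_iL+C\mu\|v\|\sigma_i.$$
By (13), replacing $\mu_iv$ by $F_i$ in the first term costs another $C\mu\|v\|\sigma_i$. Moreover,
$$C\mu\|v\|\sigma_i\le\frac{\mu\sigma_i}n+C'n\mu\sigma_i\|v\|^2\le\frac{\mu\sigma_i}n+C'n^3\Delta_iL.$$
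Altogether,
$$\Delta_i\Psi\le2\langle\nabla\varphi(x_i),F_i\rangle+\frac{\mu\sigma_i}n+Cn^3\Delta_iL.\tag{14}$$

**The drift.** Let $E_j$ be the sum of $w_{lm}r_{lm}^2$ over the pairs $l<m$ with both points within distance $2$ of $x_j$. The lower bound on the Hessian gives
$$\begin{aligned}\sum_i\langle\nabla\varphi(x_i),F_i\rangle&=-\sum_{l<m}w_{lm}\langle\nabla\varphi(x_l)-\nabla\varphi(x_m),x_l-x_m\rangle\\&\le-\frac\mu n\sum_i\sigma_i-5^{-3/2}\sum_j\mu_jE_j.\end{aligned}$$

Let $I$ be the union of the components that contain a long edge, and put $Y=\sum_{j\in I}q_j$. For $j\in I$, take a shortest path from $j$ to the set of endpoints of long edges. It contains no long edge. It has at most one edge, because two consecutive edges shorter than $1/2$ could be bypassed. Thus $E_j\ge g_*/4$.

Also $E_j\ge\sigma_j$ and $\mu_j\ge1$, so (13) gives $\mu_jE_j\ge cq_j$. Summing (14), we obtain
$$\sum_i\Delta_i\Psi\le-cY+Cn^3\sum_i\Delta_iL.$$
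Dividing by $n$ and summing over time gives $\mathbb E\sum_tY_t\le Cn^6$.

Put $Q=\sum_i\|F_i\|^2/q_i$. Proposition 1 gives $\mathbb E\sum_tQ_t\le n^3$. In an active state, Proposition 1 applied to $I$ and Cauchy–Schwarz give
$$g_*\le\sum_{i\in I}\|F_i\|\le\sqrt{QY}.$$
By Cauchy–Schwarz again, the expected number of active times is at most $g_*^{-1}\sqrt{n^3\cdot Cn^6}$. ∎

## Proof of Lemma 5

A shift from a quiet state is shorter than $1/2$ and stays in the convex hull of its block. Any new edge is therefore long. So the partition is unchanged until an active state occurs.

Until then, represent each point of a block $A$ by coordinates $\lambda_l$ in the probability simplex $\Sigma_A$, relative to the initial points of $A$. These coordinates start at the vertices and are averaged with the SMS weights. Let $\lambda_l^\circ$ be the process driven by the same indices in which each update is the plain mean over the block.

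**The limit of the flat process.** By (4), the quantity $Z$ of the flat process has expectation at most $ne^{-t/n}$. So the nested simplices $\operatorname{conv}\{\lambda_l^\circ:l\in A\}$ shrink to a point $\pi_A$.

Replacing a vertex of a simplex by its barycenter produces one of $|A|$ simplices of equal volume that tile it. After $s$ draws in $A$, the $|A|^s$ equally likely simplices thus tile $\Sigma_A$ and have equal volumes. Hence $\pi_A$ is uniform on $\Sigma_A$. The limits for different blocks are independent.

Put $\eta=2^{-11}n^{-6}$ and $\ell=\lceil C_0n\log n\rceil$. For a large absolute constant $C_0$, with probability at least $3/4$, every $\lambda_l^\circ$ is within $\eta/2$ of its limit in the $1$-norm at time $\ell$.

Since $g_*\rho^2\le V$, the SMS weights inside blocks are $1-O(c_0n^{-8})$. Each step therefore adds at most $Cc_0n^{-8}$ to $\max_l\|\lambda_l-\lambda_l^\circ\|_1$. For small $c_0$, the total up to time $\ell$ is at most $\eta/2$.

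**Avoiding a tie.** For two blocks $A$ and $B$, consider the polynomial
$$P(\lambda,\lambda')=1-\Big\|\sum_{j\in A}\lambda(j)x_j^{(0)}-\sum_{j\in B}\lambda'(j)x_j^{(0)}\Big\|^2$$
on $\Omega=\Sigma_A\times\Sigma_B$, and let $s=\max_\Omega|P|$. If $P$ is constant, it is non-positive, and the two hulls are already at distance at least $1$. Assume that it is not constant.

The Brudnyi–Ganzburg inequality [10] states that, for a convex body $\Omega\subset\mathbb R^N$, a subset $E$ of positive measure and a polynomial $P$ of degree at most $2$,
$$\sup_\Omega|P|\le\big(4N|\Omega|/|E|\big)^2\sup_E|P|.$$
Here $N\le n$, so
$$\mathbb P\big(|P(\pi_A,\pi_B)|\le32\eta s\big)\le4n\sqrt{32\eta}.$$
The sum of these probabilities over all pairs of blocks is at most $1/4$.

By Markov's polynomial inequality, a quadratic bounded by $s$ on $[0,1]$ has derivative bounded by $8s$. Apply this on segments of $\Omega$. At each point of $\Omega$, the derivative of $P$ along any vector of $\Omega-\Omega$ is then bounded by $16s$. Every tangent vector of $1$-norm at most $1$ lies in $\Omega-\Omega$, so $P$ is $16s$-Lipschitz for the $1$-norm.

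With probability at least $1/2$, therefore, either an active state occurs by time $\ell$, or each such $P$ has constant sign on the product of the convex hulls of the coordinates at time $\ell$. In the second case the sign is negative, because points of different blocks are at distance at least $1$. The state is then settled. ∎

## Proof of Theorem 3

**1.** Put $V_*=c_0n^{-8}$. We count three kinds of times before $T$.

*Active times.* These contribute at most $Cn^{9/2}$ in expectation, by Proposition 2.

*Quiet times with $V\ge V_*$.* In a quiet state, $V\le\sum_A|A|Z_A$ and
$$\sum_{i\in A}\langle F_i,\bar x_A-x_i\rangle=\sum_{\{l,m\}\subseteq A}w_{lm}r_{lm}^2\ge g_*|A|Z_A.$$
Put $\chi_i=\|F_i\|^2/q_i$. Cauchy–Schwarz and $q_i\le|A|$ give
$$\sum_i\chi_i\ge g_*^2V.\tag{15}$$
Also $\chi_i\le V$, by Proposition 1 applied to the block of $i$. Define
$$\Theta(L)=\int_0^L\frac{du}{\kappa\lceil u/\kappa\rceil-u+V_*}\le Cn^2\log n.$$
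This quantity never decreases along SMS. Since $L^*=L+V$ is a multiple of $\kappa$, the integrand is at least $1/(2V)$ on $[L,L+V]$ when $V\ge V_*$. By (15), $\Theta$ then rises by at least $g_*^2/(2n)$ in expectation. These times contribute at most $Cn^3\log n$.

*Quiet times with $V<V_*$.* At each such time before $T$, start a trial of $\lceil C_0n\log n\rceil+1$ steps, unless a trial is already running. By Lemma 5, with probability at least $1/2$ the trial reaches a settled or active state before its last step.

In an active state, Proposition 1 provides an index whose update raises $L$ by at least $g_*^2/n^3>V_*$. Drawing it takes $L$ above the value of $L^*$ at the start of the trial. So each trial has conditional probability at least $1/(2n)$ of settling the state or increasing the integer $\lceil L/\kappa\rceil$.

This integer never decreases and is at most $n^2/2$. The expected number of trials is therefore $O(n^3)$, and they cover $O(n^4\log n)$ steps in expectation.

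Adding the three contributions gives $\mathbb ET\le Cn^{9/2}$.

After time $T$ the state remains quiet, and (15) gives $\mathbb EV_{T+t}\le n^2e^{-g_*^2t/n}$. Since $g_*\rho^2\le V$, Markov's inequality yields $\mathbb E(T_\varepsilon-T)\le Cn\log(n/\varepsilon)$. This proves the bound on $\mathbb ET_\varepsilon$. That bound is uniform in the initial state, so Markov's inequality and the Markov property give the tail bound.

**2.** Place two points at distance $1-\eta$, and the others far from them and from each other. An update of either point maps their distance $r$ to $r/(1+g(r^2))$. When $g_*=0$, this map is continuous and fixes $r=1$. Given $t$, choose $\eta$ so small that its first $t$ iterates stay in $(1/2,1)$. Then no state up to time $t$ is settled. ∎
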